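# LIPSCHITZ EXTENSION OF THE $t$ FUNCTIONALS OF LOCATION AND SCATTER TO ALL LAWS

Claude

*Autonomous unpublished manuscript*

> *Abstract.* For $\nu>1$, the $t_\nu$ functionals $(\mu,\Sigma)$ on $\mathbb R^d$ are defined at laws giving not too much mass to any proper affine subspace. For $d\ge2$ they have no weakly continuous extension to all laws. It is shown here that they nevertheless have an explicit, affinely equivariant extension to all laws which is locally Lipschitz for the supremum norm over positivity sets of quadratic polynomials. The Lipschitz constant depends on the laws only through a quantile, and stays bounded as $\Sigma$ becomes singular. Thus the estimators are $\sqrt n$-consistent at every law, uniformly over uniformly tight families, although a limit distribution need not exist. For pure scatter with smooth redescending weights, a necessary and sufficient condition for such a bound is given. All limit values of $(\mu,\Sigma)$ under weak convergence are also found, and with them all laws at which a weakly continuous extension is possible.

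## 1. Introduction

Let $\nu>1$ and $a:=\nu+d$. The likelihood equations of the elliptically symmetric $t_\nu$ family define location and scatter functionals $(\mu_\nu,\Sigma_\nu)$ on the set $\mathcal V$ of laws $P$ on $\mathbb R^d$ such that $aP(J)<\nu+\dim J$ for every proper affine subspace $J$. This is due to Kent and Tyler (1991) for samples, and to Dümbgen and Tyler (2005) and Dudley, Sidenko and Wang (2009) for general laws. The last paper will be called DSW and cited by the numbering of its longer version.

DSW prove that the functionals are analytic on $\mathcal V$. For $d=1$ they give a weakly continuous extension to all laws, and note that its scale $\sigma$ is not Lipschitz for any norm. For $d\ge2$ they observe that a theorem of Obenchain (1971) rules out a weakly continuous extension. The question considered here is whether the $t$ functionals really become unstable at the boundary of $\mathcal V$, or whether the trouble lies only in the weak topology. It turns out that in a norm suited to empirical measures they are Lipschitz up to and across the boundary, in every dimension.

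The extension is easy to describe. For any $P$, the quantity $aP(J)-\dim J$ has a maximum $\nu^*\ge\nu$, attained on a smallest affine subspace $J^*$. Let $(\bar\mu,\bar\Sigma)(P)$ be the $t$ functional with $\nu^*$ degrees of freedom of $P(\cdot\mid J^*)$, computed within $J^*$ (Theorem 8). The same value results from a vanishing regularization, and from Kent and Tyler's iteration in dimension $d+1$ with any nonsingular starting matrix (Proposition 1, Theorem 2).

The main result is Theorem 9. Let $\mathcal E$ be the class of positivity sets of polynomials of degree at most 2. If $P$ and $Q$ are any laws giving probability at most $(1-\delta)/a$ to the set where $|u'x-c|>M$, then
$$
|u'(\bar\mu(P)-\bar\mu(Q))|\le KM\|P-Q\|_{\mathcal E},\qquad
|u'(\bar\Sigma(P)-\bar\Sigma(Q))u|\le KM^2\|P-Q\|_{\mathcal E},
$$
with an explicit $K$ depending only on $d,\nu,\delta$. This appears to be new even within $\mathcal V$. The differentiability theorems of DSW and of Dümbgen, Pauly and Schweizer (2015) are local in $\mathcal V$, and the uniform limit theorem of DSW (Proposition 22) assumes a bound on $\Sigma_\nu^{-1}$. Those results rest on inverting a Hessian whose least eigenvalue can tend to 0 at the boundary. Here a weighted inequality (Lemma 5) and a maximum principle (Lemma 6) take the place of a bound on that eigenvalue. The method covers a class of M-functionals of pure scatter, and the condition it puts on the weight function is also necessary (Theorem 4, Proposition 7).

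As to the weak topology, Tyler (1986, §5) found the limiting range of a degenerating scatter matrix in a special configuration. Dudley (2006, §4) gave two sequences of laws with a common weak limit along which $\Sigma_\nu$ has different limits. Theorem 11 identifies all limit values at every law. It follows that $(\bar\mu,\bar\Sigma)$ is weakly continuous exactly where $\nu^*=\nu$ or $J^*$ is a point, and that no extension is weakly continuous anywhere else (Theorem 12).

The estimators $(\bar\mu,\bar\Sigma)(P_n)$ exist for every sample and satisfy a finite-sample bound of order $1/\sqrt n$ for every $P$ (Corollary 13). They are asymptotically normal if the maximizing subspace is unique (Theorem 14). Otherwise they may have no limit distribution (Proposition 15).

The closest other work concerns Tyler's (1987) estimator. Zhang (2016), Lerman and Zhang (2026) and Holmes (2027) study convergence of its iteration to singular matrices for finite data sets, and the last treats perturbations near a single critical subspace. Franks and Moitra (2020) and Romanov, Kur and Nadler (2023) give finite-sample bounds, the latter also for Maronna's estimators. Their dependence on dimension is much better than that obtained here, under distributional assumptions which keep the law away from the boundary.

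## 2. Definitions and preliminaries

A *law* is a Borel probability measure. A *flat* is a nonempty affine subspace, possibly a point or the whole space. The measure with density $f$ with respect to $m$ is written $fm$. Let $\mathcal S_p\supset\mathcal N_p\supset\mathcal P_p$ be the symmetric, nonnegative definite and positive definite $p\times p$ matrices, with the usual order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

For $A\in\mathcal N_p$ and $y\in\mathbb R^p$ let
$$
s_A(y):=\sup_v\,(2v'y-v'Av).
$$
This equals $y'A^+y$ on the range $\operatorname{ran}A$, where $A^+$ is the Moore–Penrose inverse, and $+\infty$ elsewhere. From the definition, $s_A(y)$ is jointly lower semicontinuous, is nonincreasing in $A$, and satisfies $s_{A_k}\uparrow s_A$ when $A_k\downarrow A$. Also $s_{cA}=s_A/c$ for $c>0$, and
$$
(v'y)^2\le s_A(y)\,v'Av,\qquad y\in\operatorname{ran}A. \tag{1}
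$$

In location problems $y$ will mean $(x',1)'$ for $x\in\mathbb R^d$. If a law $R$ on $\mathbb R^d$ has finite second moments, let $\mu_R$ and $\Sigma_R$ be its mean and covariance. Put $B_R:=\int yy'\,dR$ and $D_R(x):=s_{\Sigma_R}(x-\mu_R)$. Then
$$
s_{B_R}(y)=1+D_R(x),\qquad \int D_R\,dR=\operatorname{rank}\Sigma_R. \tag{2}
$$

The $t_\nu$ likelihood equations for $P$ say that $aP/(\nu+s_\Sigma(x-\mu))$ is a law with mean $\mu$ and covariance $\Sigma$. So the existence theorem [DSW, Theorem 6] can be stated as follows.

**Fact A.** *A law $P$ is in $\mathcal V$ if and only if there is a law $R$ with nonsingular covariance such that*
$$
(\nu+D_R)R=aP. \tag{3}
$$
*Then $R$ is unique and $(\mu_\nu,\Sigma_\nu)(P)=(\mu_R,\Sigma_R)$.*

The existence of Tyler's functional will be used once [Tyler (1987); Dümbgen, Pauly and Schweizer (2015, §4.2)].

**Fact B.** *If $N$ is a measure of total mass $r$ on $\mathbb R^r$ having a density, then $S=\int\xi\xi'/(\xi'S^{-1}\xi)\,dN(\xi)$ for some $S\in\mathcal P_r$.*

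**Definitions.** In any dimension let $\mathcal E$ be the class of sets $\{g>0\}$ with $g$ a polynomial of degree at most 2. Let $\mathcal E_2$ be the class of intersections of two such sets. For either class $\mathcal C$ and a finite signed measure $\tau$ let $\|\tau\|_{\mathcal C}:=\sup_{C\in\mathcal C}|\tau(C)|$.

Both are affinely invariant Vapnik–Chervonenkis (VC) classes. For $d=1$, $\|P-Q\|_{\mathcal E}$ is equivalent to the Kolmogorov distance.

## 3. Possibly singular scatter

In this section and the next, $w$ is a nonincreasing $C^1$ function from $[0,\infty)$ into $(0,\infty)$ such that $\psi(s):=sw(s)$ has $\psi'>0$ and $\psi(s)\uparrow1$ as $s\uparrow\infty$. Put $w(\infty):=0$ and $\psi(\infty):=1$. For a finite measure $m$ on $\mathbb R^p$ and $A\in\mathcal N_p$ let
$$
\Phi(A):=\Phi_m(A):=\int w(s_A(y))\,yy'\,dm(y).
$$
For $m=aQ$ and nonsingular $A$, the equation $A=\Phi(A)$ defines the usual M-functional of scatter of the law $Q$ with weight function $aw$.

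By (1) the integrand lies between $0$ and $A$. The map $\Phi$ preserves order because $w$ is nonincreasing, and $\Phi(cA)\le c\Phi(A)$ for $c\ge1$ because $\psi$ is increasing. By dominated convergence, $\Phi(A_k)\to\Phi(A)$ if $A_k\downarrow A$, or if $A_k\to A$ and all the $A_k$ have the same range as $A$.

Regularized equations as in the next fact were studied by Ollila and Tyler (2014). The comparison argument is of the kind used by Kent and Tyler (1991).

**Proposition 1.** *For each $\varepsilon>0$ there is a unique $A_\varepsilon=A_\varepsilon(m)\in\mathcal N_p$ with $A_\varepsilon=\varepsilon I+\Phi(A_\varepsilon)$. As $\varepsilon\downarrow0$, $A_\varepsilon$ decreases to a fixed point $A(m)$ of $\Phi$. Every $B\in\mathcal N_p$ with $B\le\Phi(B)$ satisfies $B\le A(m)$.*

**Proof.** The trace of $\Phi(cI)/c$ is $\int\psi(|y|^2/c)\,dm$, which tends to 0 as $c\to\infty$. So $\varepsilon I+\Phi(cI)\le cI$ for large $c$. The iterates of $\varepsilon I+\Phi(\cdot)$ starting at $cI$ then decrease to a solution $A_\varepsilon\ge\varepsilon I$.

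Let $B\in\mathcal N_p$ satisfy $B\le\varepsilon I+\Phi(B)$, and let $t$ be the least number with $B\le tA_\varepsilon$. If $t>1$ then
$$
B\le\varepsilon I+t\Phi(A_\varepsilon)=tA_\varepsilon-(t-1)\varepsilon I,
$$
contrary to the choice of $t$. So $B\le A_\varepsilon$. This gives uniqueness and monotonicity in $\varepsilon$. The other assertions follow on letting $\varepsilon\downarrow0$. ∎

Thus $A(m)$ is the largest fixed point of $\Phi$. In particular it is equivariant under nonsingular linear maps. For a linear subspace $F$ let $\chi(F):=m(F)-\dim F$.

**Theorem 2.** *Let $A=A(m)$ and $H=\operatorname{ran}A$.*

*(a) $H$ maximizes $\chi$ and is included in every subspace maximizing $\chi$. Moreover $\chi(H)=\int(1-\psi(s_A))\,dm$.*

*(b) $A$ is the only fixed point of $\Phi$ with range $H$.*

*(c) For every $B\in\mathcal P_p$, the iterates $\Phi^k(B)$ converge to $A$.*

**Proof.** Let $B$ be any fixed point with range $H$. Multiplying $B=\Phi(B)$ by $B^+$ and taking traces gives $\dim H=\int_H\psi(s_B)\,dm$. Hence $\chi(H)=\int(1-\psi(s_B))\,dm$, and this holds in particular for $B=A$. Since $B\le A$ and $\psi$ is strictly increasing, $s_B=s_A$ almost everywhere for $m$. So $B=\Phi(B)=\Phi(A)=A$, proving (b).

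For any subspace $F$, the matrix
$$
A_\varepsilon^{-1/2}\Big(\int_Fw(s_{A_\varepsilon})\,yy'\,dm\Big)A_\varepsilon^{-1/2}
$$
is at most $I$ and has rank at most $\dim F$. So its trace $\int_F\psi(s_{A_\varepsilon})\,dm$ is at most $\dim F$. Letting $\varepsilon\downarrow0$,
$$
\chi(F)\le\int_F(1-\psi(s_A))\,dm\le\chi(H).
$$
The integrand is strictly positive on $H$. If $\chi(F)=\chi(H)$, then $m(H\setminus F)=0$, so $H=\operatorname{ran}\Phi(A)\subset F$. This proves (a).

For (c), take $0<t\le1$ and a large $c$ such that $tA\le B\le cI$, $A\le cI$ and $\Phi(cI)\le cI$. Then $\Phi^k(cI)$ decreases to a fixed point which is at least $A$, and so equals $A$. Since $\Phi(tA)\ge tA$, the matrices $\Phi^k(tA)$ increase and lie between $tA$ and $A$. Their limit is a fixed point with range $H$, and so equals $A$. Finally, $\Phi^k(B)$ lies between the two sequences. ∎

The following is a directional version of DSW, Lemma 23.

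**Lemma 3.** *Let $0<\delta\le1$ and suppose*
$$
m(\{y:|v'y|>M\})\le1-\delta. \tag{4}
$$
*Then for $A=A_\varepsilon(m)$, or for $A=A(m)$ with $\varepsilon=0$,*
$$
\delta\,v'Av\le\varepsilon|v|^2+M^2\int w(s_A)\,dm.
$$

**Proof.** We have $v'Av=\varepsilon|v|^2+\int w(s_A)(v'y)^2dm$. By (1) the integrand is at most $v'Av$. Use this bound on the set in (4), and $(v'y)^2\le M^2$ elsewhere. ∎

## 4. A Lipschitz bound for scatter

The additional condition needed on $w$ is that for some $\kappa>0$,
$$
\psi'(s)\ge\kappa\,w(s)^2\quad\text{for all }s\ge0. \tag{5}
$$
Such a $\kappa$ exists if and only if $\liminf_{s\to\infty}s^2\psi'(s)>0$. The $t$ weight $w(s)=1/(\kappa+s)$ satisfies (5) with equality. Taking $s=0$ in (5) shows that $w\le w(0)\le1/\kappa$.

**Theorem 4.** *Assume (5). Let $m_0,m_1$ be measures on $\mathbb R^p$ of total mass at most $a$, both satisfying (4) for given $v,M,\delta$. Then*
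$$
|v'(A(m_1)-A(m_0))v|\le\frac{p\,aM^2}{\kappa\delta^3}\,\|m_1-m_0\|_{\mathcal E_2}.
$$
*If $w(s)=1/(\kappa+s)$, then $\mathcal E_2$ can be replaced by $\mathcal E$.*

The proof will use two lemmas. For both, fix $\varepsilon>0$ and a measure $m$ of mass at most $a$ satisfying (4). Let $A:=A_\varepsilon(m)$ and
$$
z:=A^{-1/2}y,\quad s:=|z|^2,\quad b:=A^{1/2}v,\quad E:=\varepsilon A^{-1},\quad L:=\varepsilon|v|^2+aM^2/\kappa.
$$
The functions $w,w',\psi'$ will be evaluated at $s$. We have $z'b=v'y$, and $|b|^2\le L/\delta$ by Lemma 3. The equation for $A$ becomes
$$
I=E+\int w\,zz'\,dm. \tag{6}
$$
Define a linear map of $\mathcal S_p$ into itself by
$$
\mathcal H\Delta:=\Delta+\int w'\,(z'\Delta z)\,zz'\,dm.
$$
The integrand is bounded, since $\psi'=w-s|w'|>0$ gives $s^2|w'|\le1$. The bilinear form $\mathcal H(\Delta,\Gamma):=\operatorname{trace}(\Gamma\,\mathcal H\Delta)$ is symmetric. Inserting (6) into $\operatorname{trace}(\Delta\Gamma)$ gives
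$$
\mathcal H(\Delta,\Gamma)=\operatorname{trace}(E\Delta\Gamma)+\int\big[\psi'\,z'\Delta\Gamma z+|w'|\,c_z(\Delta,\Gamma)\big]\,dm, \tag{7}
$$
where $c_z(\Delta,\Gamma):=s\,z'\Delta\Gamma z-(z'\Delta z)(z'\Gamma z)$. We have $0\le c_z(\Delta,\Delta)\le s|\Delta z|^2$, so $\mathcal H$ is positive definite.

The inequality $c_z(\Delta,\Delta)\ge0$ is the one used in DSW, Lemma 8. In the next proof the term $c_z$ is kept, because it controls the contribution of distant points.

**Lemma 5.** *For every $\Delta\in\mathcal S_p$, $\;|\Delta b|^2\le L\delta^{-3}\,\mathcal H(\Delta,\Delta)$.*

**Proof.** Let $g$ be the integrand in (7) for $\Gamma=\Delta$, and let $c_z:=c_z(\Delta,\Delta)$. By (5), and since $sw\le1$, for $z\ne0$,
$$
g\ge\kappa w^2|\Delta z|^2,\qquad g\ge\Big(\frac{\psi'}s+|w'|\Big)c_z=\frac ws\,c_z\ge w^2c_z. \tag{8}
$$
Let $T$ be the set in (4) and $U:=\int_Tw\,zz'\,dm$. Then $\|U\|\le m(T)\le1-\delta$. Multiply (6) by $\Delta$ on the left and $b$ on the right, and subtract $U\Delta b$, to get
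$$
(I-U)\Delta b=\Delta Eb+\int_{T^c}w\,(v'y)\,\Delta z\,dm+\int_Tw\,(\Delta zz'-zz'\Delta)\,b\,dm. \tag{9}
$$
The left side has norm at least $\delta|\Delta b|$.

Since $E^{1/2}b=\sqrt\varepsilon\,v$, the first term on the right has norm at most
$$
\sqrt\varepsilon\,|v|\,\|\Delta E^{1/2}\|_F=\big(\varepsilon|v|^2\big)^{1/2}\big(\operatorname{trace}(E\Delta^2)\big)^{1/2}.
$$
By (8) and the Cauchy–Schwarz inequality, the second has norm at most
$$
(aM^2/\kappa)^{1/2}\Big(\int_{T^c}g\,dm\Big)^{1/2}.
$$
For the third, let $r$ be the component of $\Delta z$ orthogonal to $z$. Then $\Delta zz'-zz'\Delta=rz'-zr'$, which has operator norm $|r||z|=\sqrt{c_z}$. By (8), the third term has norm at most
$$
|b|\int_T\sqrt g\,dm\le\big((1-\delta)|b|^2\big)^{1/2}\Big(\int_Tg\,dm\Big)^{1/2}.
$$
Adding the three bounds and applying the Cauchy–Schwarz inequality again,
$$
\delta^2|\Delta b|^2\le\big(L+(1-\delta)|b|^2\big)\,\mathcal H(\Delta,\Delta)\le(L/\delta)\,\mathcal H(\Delta,\Delta).\qquad∎
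$$

The next proof tests an equation against truncations of its solution, a device borrowed from elliptic equations [Stampacchia (1965)].

**Lemma 6.** *The solution $Y\in\mathcal S_p$ of $\mathcal HY=bb'$ satisfies $0\le Y\le pL\delta^{-3}I$.*

**Proof.** Take orthonormal coordinates in which $Y$ is diagonal. For diagonal $\Delta$ and $\Gamma$,
$$
c_z(\Delta,\Gamma)=\sum_{i<j}z_i^2z_j^2(\Delta_{ii}-\Delta_{jj})(\Gamma_{ii}-\Gamma_{jj}).
$$
So by (7), $\mathcal H(\Delta,\Gamma)\ge0$ whenever $\Delta$ and $\Gamma$ are nondecreasing functions of $Y$ with $\Delta\Gamma\ge0$. This applies to $Y-Z$ and $Z$ if $Z=\min(Y,0)$, or if $Z=\max(Y-tI,0)$ with $t\ge0$. In either case,
$$
\mathcal H(Z,Z)\le\mathcal H(Y,Z)=b'Zb. \tag{10}
$$
In the first case the right side is at most 0. So $Z=0$, that is, $Y\ge0$.

In the second case suppose $Z\ne0$, and let $\lambda$ be its least positive eigenvalue. Then $b'Zb>0$ by (10). By Lemma 5 and (10),
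$$
\lambda\,b'Zb\le|Zb|^2\le L\delta^{-3}\,b'Zb.
$$
So $\lambda\le L\delta^{-3}$. Let $t$ be 0 and then each eigenvalue of $Y$ in turn. It follows that in the list consisting of 0 and the $p$ eigenvalues in increasing order, consecutive terms differ by at most $L\delta^{-3}$. ∎

**Proof of Theorem 4.** For $0\le t\le1$, the measure $m_t:=(1-t)m_0+tm_1$ has mass at most $a$ and satisfies (4). Fix $\varepsilon>0$. By dominated convergence, the map
$$
(t,A)\mapsto A-\varepsilon I-(1-t)\Phi_{m_0}(A)-t\Phi_{m_1}(A)
$$
is $C^1$ on $\mathbb R\times\mathcal P_p$. At $A=A_\varepsilon(m_t)$, its derivative with respect to $A$ takes $A^{1/2}\Delta A^{1/2}$ to $A^{1/2}(\mathcal H\Delta)A^{1/2}$, where $\mathcal H$ is formed with $m=m_t$. This derivative is invertible. By the implicit function theorem and the uniqueness in Proposition 1, $t\mapsto A_\varepsilon(m_t)$ is $C^1$ on $[0,1]$. Its derivative is $A^{1/2}\Delta A^{1/2}$, where
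$$
\mathcal H\Delta=\int w\,zz'\,d(m_1-m_0).
$$
With $Y$ as in Lemma 6, the symmetry of $\mathcal H$ gives
$$
\frac d{dt}\,v'A_\varepsilon(m_t)v=b'\Delta b=\operatorname{trace}(Y\,\mathcal H\Delta)=\int f\,d(m_1-m_0),\qquad f:=w\,z'Yz. \tag{11}
$$
Since $Y\ge0$,
$$
f=\int_0^1\!\int_0^{\|Y\|}1\{s>\psi^{-1}(\alpha),\ z'Yz>\beta s\}\,d\beta\,d\alpha.
$$
The sets appearing here are in $\mathcal E_2$, so (11) is at most $\|Y\|\,\|m_1-m_0\|_{\mathcal E_2}$ in absolute value. If $w=1/(\kappa+s)$, then $0\le f\le\|Y\|$ and each set $\{f>\beta\}=\{z'Yz>\beta(\kappa+s)\}$ is in $\mathcal E$, which gives the same bound with $\mathcal E$.

Now use $\|Y\|\le pL\delta^{-3}$, integrate over $t$, and let $\varepsilon\downarrow0$. ∎

Condition (5) cannot be weakened, even for nonsingular scatter matrices and measures on a fixed finite set. Let $e_1,\dots,e_p$ be the standard basis vectors.

**Proposition 7.** *Let $a>p$ and $m_t:=t\sum_j\delta_{e_j}+(a-pt)\delta_0$ for $1<t\le a/p$. If $t\mapsto A(m_t)$ is Lipschitz, then (5) holds for some $\kappa>0$.*

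**Proof.** Define $s$ by $t\psi(s)=1$. Then $I/s$ is a nonsingular fixed point, so it equals $A(m_t)$ by Proposition 1 and Theorem 2(b). We have $d(1/s)/dt=w(s)^2/\psi'(s)$, and $s\uparrow\infty$ as $t\downarrow1$. Thus the continuous function $w^2/\psi'$ is bounded near $\infty$, and hence on $[0,\infty)$. ∎

For example, the functional with $\psi(s)=1-e^{-s}$ is not Lipschitz on this segment for any norm.

## 5. Location and scatter $t$ functionals at all laws

From here on let $\nu>1$, $a=\nu+d$, $\kappa=\nu-1$, $p=d+1$ and $w(s)=1/(\kappa+s)$. For a law $P$ on $\mathbb R^d$ let $m_P$ be the image of $aP$ under $x\mapsto y=(x',1)'$. This is the reduction to pure scatter of Kent and Tyler (1991) and Kent, Tyler and Vardi (1994). For a flat $J$ let
$$
\nu_P(J):=aP(J)-\dim J,
$$
so that $\nu_P(\mathbb R^d)=\nu$.

**Theorem 8.** *Let $P$ be any law on $\mathbb R^d$.*

*(a) The function $\nu_P$ attains a maximum $\nu^*\ge\nu$, and there is a smallest flat $J^*$ at which it does so. We have $J^*=\mathbb R^d$ if and only if $P\in\mathcal V$.*

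*(b) Let $\gamma:=(\nu^*-1)/(\nu-1)\ge1$ and $A:=A(m_P)$. Then $R^*:=\gamma^{-1}a\,w(s_A(y))P$ is a law, and*
$$
A=\gamma B_{R^*},\qquad R^*=\frac{a}{\nu^*+D_{R^*}}\,P. \tag{12}
$$

*(c) The functional $(\bar\mu,\bar\Sigma)(P):=(\mu_{R^*},\Sigma_{R^*})$ is affinely equivariant. If $J^*=\{x\}$ it equals $(x,0)$. Otherwise it is the $t_{\nu^*}$ functional of $P(\cdot\mid J^*)$ within $J^*$. In particular it equals $(\mu_\nu,\Sigma_\nu)$ on $\mathcal V$.*

**Proof.** Flats $J$ correspond, with inclusions preserved, to the subspaces $F$ of $\mathbb R^p$ not included in $\{y_p=0\}$. Under this correspondence $\chi(F)=\nu_P(J)-1$. All other subspaces have $\chi(F)\le0<\kappa=\chi(\mathbb R^p)$. So Theorem 2(a) gives the first part of (a), with $J^*$ corresponding to $\operatorname{ran}A$. The second part holds because $P\in\mathcal V$ means that $\mathbb R^d$ is the only maximizer.

Since $1-\psi=\kappa w$, Theorem 2(a) also gives $\int w(s_A)\,dm_P=\gamma$. So $R^*$ is a law, and $\gamma B_{R^*}=\Phi(A)=A$. By (2), $s_A=(1+D_{R^*})/\gamma$. Hence
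$$
w(s_A)/\gamma=1/(\kappa\gamma+1+D_{R^*})=1/(\nu^*+D_{R^*}),
$$
proving (b).

Equivariance follows from that of $A(\cdot)$. By (12), $J^*$ is the smallest flat carrying $R^*$. With $q:=\dim J^*$ we have $aP(J^*)=\nu^*+q$, so
$$
(\nu^*+D_{R^*})R^*=(\nu^*+q)P(\cdot\mid J^*).
$$
For $q\ge1$ this is (3) within $J^*$, with $\nu^*$ degrees of freedom. Fact A now gives (c). ∎

For $d=1$, $(\bar\mu,\bar\Sigma)$ is the extension $(\mu,\sigma^2)$ of DSW, Theorem 25.

**Theorem 9.** *Let $\ell(x):=u'x-c$, $M>0$ and $0<\delta\le1$. Let $P_0,P_1$ be any laws on $\mathbb R^d$ with*
$$
aP_i(|\ell|>M)\le1-\delta,\qquad i=0,1. \tag{13}
$$
*Then, with $K:=5(d+1)(\nu+d)^2/[(\nu-1)\delta^4]$,*
$$
|u'(\bar\mu(P_1)-\bar\mu(P_0))|\le KM\|P_1-P_0\|_{\mathcal E},
$$
$$
|u'(\bar\Sigma(P_1)-\bar\Sigma(P_0))u|\le KM^2\|P_1-P_0\|_{\mathcal E}.
$$

**Proof.** Let $\gamma_i$ and $R_i^*$ correspond to $P_i$. Each affine function $f$ has the form $f(x)=v'y$, and then $v'A(m_{P_i})v=\gamma_i\int f^2dR_i^*$. Thus Lemma 3 gives
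$$
\int\ell^2\,dR_i^*\le M^2/\delta. \tag{14}
$$
Dividing $\ell$ by $M$, we can assume $M=1$. Let $\alpha_i$ and $\beta_i$ be the mean and variance of $\ell$ for $R_i^*$, so that $\alpha_i^2+\beta_i\le1/\delta$. Put
$$
\tau:=\gamma_1R_1^*-\gamma_0R_0^*,\qquad \eta:=\frac{pa^2}{\kappa\delta^3}\|P_1-P_0\|_{\mathcal E}.
$$
By Theorem 4, if $f$ is affine and $|f|\le C$ on $\{|\ell|\le1\}$, then $|\int f^2d\tau|\le C^2\eta$. Taking $f=1$, $f=\ell\pm1$ and $f=\ell-\alpha_0$ gives
$$
|\gamma_1-\gamma_0|\le\eta,\qquad\Big|\int\ell\,d\tau\Big|\le2\eta,\qquad\int(\ell-\alpha_0)^2d\tau\le4\eta/\delta.
$$
Now $\gamma_1(\alpha_1-\alpha_0)=\int\ell\,d\tau-\alpha_0(\gamma_1-\gamma_0)$ and $\gamma_1\ge1$, so $|\alpha_1-\alpha_0|\le3\eta/\sqrt\delta$. Also
$$
\gamma_1\beta_1\le\gamma_1\int(\ell-\alpha_0)^2dR_1^*\le\gamma_0\beta_0+4\eta/\delta\le\gamma_1\beta_0+5\eta/\delta.
$$
So $\beta_1-\beta_0\le5\eta/\delta$. Interchanging $P_0$ and $P_1$ finishes the proof. ∎

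It follows that $(\bar\mu,\bar\Sigma)$ is Lipschitz on every uniformly tight set of laws. Since $\{|x|>M\}\in\mathcal E$, it is also Lipschitz on every $\|\cdot\|_{\mathcal E}$-ball of laws of radius less than $1/a$.

**Remarks.** The threshold $1/a$ cannot be raised, because it is the breakdown point for mass escaping to infinity [Dümbgen and Tyler (2005)]. The factor $1/(\nu-1)$ is also needed: for $d=1$ and $P=(1-t)\delta_0+t\delta_1\in\mathcal V$, one has $d\mu_\nu/dt=(\nu+1)/(\nu-1)$ [DSW, Lemma 27]. The powers of $d$ and $\delta$ in $K$ are not claimed to be sharp. For $d=1$, the theorem shows that the failure of the Lipschitz property for $\sigma$ comes entirely from taking a square root.

## 6. Weak limits and weak continuity

It will be shown that closing the graph of the $t$ functional in the weak topology amounts to replacing equality in (3) by an inequality.

**Definition.** For a law $P$, let $\mathcal R(P)$ be the set of laws $R$ with finite second moments such that
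$$
(\nu+D_R)R\le aP.
$$
Let $\Theta(P):=\{(\mu_R,\Sigma_R):R\in\mathcal R(P)\}$.

By (12), $R^*\in\mathcal R(P)$, so $(\bar\mu,\bar\Sigma)(P)\in\Theta(P)$.

**Lemma 10.** *If $R\in\mathcal R(P)$, then $B_R\le A(m_P)$ and $R\le\gamma R^*$.*

**Proof.** By (2), $R\le a\,w(s_{B_R})P$. So $B_R\le\Phi(B_R)$, and Proposition 1 gives $B_R\le A:=A(m_P)$. Then $R\le a\,w(s_A)P=\gamma R^*$. ∎

**Theorem 11.** *Let $P$ be any law on $\mathbb R^d$.*

*(a) If $Q_k\to P$ weakly and $\theta_k\in\Theta(Q_k)$, then the sequence $\theta_k$ is bounded and all its limit points are in $\Theta(P)$.*

*(b) Every point of $\Theta(P)$ is the limit of $(\mu_\nu,\Sigma_\nu)(Q_k)$ for some $Q_k\in\mathcal V$ converging weakly to $P$.*

**Proof.** (a): Let $R_k\in\mathcal R(Q_k)$ give $\theta_k$. The $Q_k$ are uniformly tight. So by Lemmas 3 and 10 there is a $C$ with $B_{R_k}\le CI$ for all $k$. Then $\nu+D_{R_k}\ge|y|^2/C$, and
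$$
(1+|x|^2)R_k\le Ca\,Q_k.
$$
Thus the $R_k$ are uniformly tight, and $|x|^2$ is uniformly integrable for them. Every subsequence has a further subsequence along which $R_k\to R$ weakly and $B_{R_k}\to B_R$, for some law $R$.

Let $g\ge0$ be bounded and continuous. The function $(x,B)\mapsto g(x)(\kappa+s_B(y))$, with $0\cdot\infty:=0$, is nonnegative and lower semicontinuous. Applying the portmanteau theorem to the laws $R_k\times\delta_{B_{R_k}}$ gives
$$
\int g\,(\nu+D_R)\,dR\le\liminf_k\int g\,(\nu+D_{R_k})\,dR_k\le a\int g\,dP.
$$
So $R\in\mathcal R(P)$, proving (a).

(b): Let $R\in\mathcal R(P)$, let $J$ be the smallest flat carrying $R$, and let $r:=d-\dim J$. By (2), the measure
$$
N:=aP-(\nu+D_R)R
$$
has total mass $r$. If $r=0$, then (3) holds and we can take $Q_k=P$.

Suppose $r>0$. Then $N$ is a weak limit of measures of mass $r$ which have densities and have compact supports disjoint from $J$. By a diagonal argument it suffices to treat the case where $N$ itself is such a measure.

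Take a linear map $y\mapsto\xi$ of $\mathbb R^p$ onto $\mathbb R^r$ with kernel $\operatorname{ran}B_R$. Then $x\mapsto\xi$ is an affine map of $\mathbb R^d$ onto $\mathbb R^r$, vanishing just on $J$. The image of $N$ has a density. By Fact B, after replacing $\xi$ by $S^{-1/2}\xi$ we have $\int\xi\xi'|\xi|^{-2}dN=I$. The measure $N_0:=|\xi|^{-2}N$ is finite and has compact support. For $t>0$ let
$$
c_t:=1+tN_0(\mathbb R^d),\qquad R_t:=(R+tN_0)/c_t,\qquad G_t:=c_tB_{R_t}=B_R+t\int yy'\,dN_0.
$$
In linear coordinates on $\mathbb R^p$ of which the last $r$ are $\xi$,
$$
G_t=\begin{pmatrix}G+O(t)&O(t)\\O(t)&tI\end{pmatrix}
$$
with $G$ positive definite. So $G_t$ is nonsingular for small $t$, and block inversion gives $tG_t^{-1}\to\operatorname{diag}(0,I)$ as $t\downarrow0$. Thus $t\,s_{G_t}(y)\to|\xi|^2$ uniformly on compact sets. Also $s_{G_t}\uparrow s_{B_R}$, which is integrable for $R$. It follows that
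$$
(\nu+D_{R_t})R_t=(\kappa/c_t+s_{G_t})(R+tN_0)\longrightarrow(\nu+D_R)R+N=aP
$$
in total variation. By (2) the left side is $aQ_t$ for a law $Q_t$. By Fact A, $Q_t\in\mathcal V$ and
$$
(\mu_\nu,\Sigma_\nu)(Q_t)=(\mu_{R_t},\Sigma_{R_t})\to(\mu_R,\Sigma_R).\qquad∎
$$

**Example.** Let $d=2$ and let $P$ be uniform on $(-1,0)$, $(0,0)$, $(1,0)$. A law in $\mathcal R(P)$ with mean 0 has mass $\sigma^2/2$ at each outer point. The defining inequalities reduce to
$$
2(1-\nu^{-1})/3\le\sigma^2\le(2+\nu^{-1})/3.
$$
The endpoints are the two limits exhibited by Dudley (2006, §4).

**Theorem 12.** *For a law $P$ on $\mathbb R^d$ the following are equivalent:*

*(i) $\nu^*=\nu$, or $J^*$ is a point;*

*(ii) $(\bar\mu,\bar\Sigma)$ is weakly continuous at $P$;*

*(iii) $\mu_\nu(Q)$ has a limit as $Q\to P$ weakly with $Q\in\mathcal V$;*

*(iv) $\Sigma_\nu(Q)$ has a limit as $Q\to P$ weakly with $Q\in\mathcal V$.*

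**Proof.** Under (i), either $\gamma=1$ or $R^*$ is a point mass. In both cases Lemma 10 gives $\mathcal R(P)=\{R^*\}$, and (ii) follows from Theorem 11(a). Clearly (ii) implies (iii) and (iv).

Suppose (i) fails. Since $R^*$ is not a point mass, conditioning it on a suitable bounded set gives a law $\tilde R$ with $h:=\mu_{\tilde R}-\mu_{R^*}\ne0$. For some constant $C$ we have $(\nu+D_{R^*})\tilde R\le CR^*$. Let $R_t:=(1-t)R^*+t\tilde R$. Then $B_{R_t}\ge(1-t)B_{R^*}$, so $\nu+D_{R_t}\le(\nu+D_{R^*})/(1-t)$ by (2). Since $\nu^*>\nu$, for all small $t\ge0$,
$$
(\nu+D_{R_t})R_t\le\Big(\nu+D_{R^*}+\frac{Ct}{1-t}\Big)R^*\le(\nu^*+D_{R^*})R^*\le aP.
$$
So $R_t\in\mathcal R(P)$. Its mean is $\mu_{R^*}+th$, and its covariance is a quadratic polynomial in $t$ with leading coefficient $-hh'$. Neither is constant. By Theorem 11(b), both (iii) and (iv) fail. ∎

The condition $\nu^*=\nu$ says that the inequalities defining $\mathcal V$ hold with $\le$ in place of $<$. For $d=1$ every law satisfies (i), which recovers the weak continuity in DSW, Theorem 25.

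## 7. Empirical measures

Let $P_n$ be the empirical measure of $n$ independent observations with law $P$.

**Corollary 13.** *There is an absolute constant $C_0$ with the following property. Let $P$ be any law with $aP(|u'x-c|>M)\le1-2\delta$, where $M,\delta>0$, and let $K$ be as in Theorem 9. Then for all $n$ and $t>0$, with probability at least $1-e^{-2t^2}-e^{-2n\delta^2/a^2}$,*
$$
\max\left(\frac{|u'(\bar\mu(P_n)-\bar\mu(P))|}{M},\ \frac{|u'(\bar\Sigma(P_n)-\bar\Sigma(P))u|}{M^2}\right)\le\frac{K(C_0d+t)}{\sqrt n}.
$$
*Moreover, for every law $P$, $(\bar\mu,\bar\Sigma)(P_n)\to(\bar\mu,\bar\Sigma)(P)$ almost surely.*

**Proof.** The class $\mathcal E$ has VC dimension $(d+1)(d+2)/2$ [Dudley (1999, Theorem 4.2.1)]. So the expectation of $\|P_n-P\|_{\mathcal E}$ is at most $C_0d/\sqrt n$. By the bounded differences inequality, the norm exceeds its expectation by more than $t/\sqrt n$ with probability at most $e^{-2t^2}$ [for both facts see Devroye and Lugosi (2001, Chapters 2–4)]. By Hoeffding's inequality, (13) fails for $P_n$ with probability at most $e^{-2n\delta^2/a^2}$. Now apply Theorem 9. The last assertion follows from the Borel–Cantelli lemma. ∎

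**Theorem 14.** *If $J^*$ is the only flat maximizing $\nu_P$, then $\sqrt n\,[(\bar\mu,\bar\Sigma)(P_n)-(\bar\mu,\bar\Sigma)(P)]$ converges in distribution to a possibly degenerate normal law with mean 0.*

**Proof.** Dudley (2006, Lemma 9) shows that if $J_i$ are distinct flats of the same dimension and $P(J_i)$ has a positive limit, then the limit is $P(J)$ for some flat $J$ of smaller dimension. So $\nu_P(J_i)\to\nu^*$ would imply $\nu_P(J)\ge\nu^*+1$, which is impossible. Hence $\sup_{J\ne J^*}\nu_P(J)<\nu^*$. Complements of flats are in $\mathcal E$, so almost surely, for large $n$, $J^*$ is also the only maximizer for $P_n$.

Let $H$ be the corresponding subspace. For such $n$, $A(m_{P_n})$ is a positive definite operator on $H$ solving
$$
\int\Big[A-a\,1_H(y)\frac{yy'}{\kappa+s_A(y)}\Big]dP_n=0,
$$
and it converges almost surely to $A(m_P)$ by Theorem 4. Near $A(m_P)$, the integrand and its first two derivatives with respect to $A$ are bounded uniformly in $y$. The derivative of the $P$-integral at $A(m_P)$ is given by the operator $\mathcal H$ of Section 4, formed on $H$ with $\varepsilon=0$. By (7), its form is at least $\kappa\int_Hw^2|\Delta z|^2dm_P$, which is positive for $\Delta\ne0$ by (6).

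A Taylor expansion and the central limit theorem now give asymptotic normality of $A(m_{P_n})$ [e.g. van der Vaart (1998, Theorem 5.41)]. By (12), $(\bar\mu,\bar\Sigma)$ is a smooth function of $A$, and the conclusion follows. ∎

Without uniqueness, the tightness given by Corollary 13 cannot be improved to convergence in distribution, even at a point of weak continuity.

**Proposition 15.** *For $d=2$ and every $\nu>1$ there is a compactly supported law $P$ with $\nu^*=\nu$ such that $\sqrt n\,(\bar\Sigma_{11}(P_n)-\bar\Sigma_{11}(P))$ does not converge in distribution.*

**Proof.** For $k\ge1$ let $\rho_k:=c\,4^{-k^2}$, with $c$ chosen so that $\sum\rho_k=1$, and let $n_k:=16^{k^2+k}$. Then
$$
\sqrt{n_k}\,\rho_k\to\infty,\qquad\sqrt{n_k}\sum_{j>k}\rho_j\to0. \tag{15}
$$
Let $h_0:=1$ and $h_k:=h_{k-1}/n_k$. Let $\zeta_k:=(0,h_k)$ for $k$ even and $\zeta_k:=(1,h_k)$ for $k$ odd. With $a=\nu+2$, define $P$ by
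$$
aP:=\frac{\nu+1}2\big(\delta_{(-1,0)}+\delta_{(1,0)}\big)+\sum_{k\ge1}\rho_k\delta_{\zeta_k}.
$$
For the axis $\Lambda:=\{x_2=0\}$ we have $\nu_P(\Lambda)=\nu$. Points and other lines have $\nu_P\le(\nu+1)/2<\nu$. So $\nu^*=\nu$, $J^*=\Lambda$, $\bar\mu(P)=0$ and $\bar\Sigma_{11}(P)=1$.

Let $n=n_k$ with $k\to\infty$, and let $R_n$ be the law $R^*$ for $P_n$. All atoms of $P$ have $x_1\in\{0,\pm1\}$, and $\bar\mu_1(P_n)^2=O_p(1/n)$ by Corollary 13. Thus
$$
W_k:=\sqrt n\,(1-\bar\Sigma_{11}(P_n))=\sqrt n\,R_n(x_1=0)+o_p(1). \tag{16}
$$

*Claim 1:* $\sqrt n\,R_n(\{\zeta_j:j\ne k\})\to0$ in probability.

For the indices $j>k$, use $R_n\le aP_n/\nu$, Markov's inequality and (15). For $j<k$, note that $aP(|x_2|>h_k)\le1-\rho_k$. By (15) and Chebyshev's inequality, $aP_n(|x_2|>h_k)\le1-\rho_k/2$ with probability tending to 1. On that event, (14) gives $\int x_2^2\,dR_n\le2h_k^2/\rho_k$, so
$$
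R_n(\{\zeta_j:j<k\})\le\frac{2h_k^2}{\rho_kh_{k-1}^2}=\frac2{\rho_kn^2}=o(1/\sqrt n).
$$

*Claim 2:* With probability tending to 1, $R_n(\Lambda^c)\ge(P-P_n)(\Lambda)$.

Let $f_n(x):=(x_1-\bar\mu_1(P_n))^2/\bar\Sigma_{11}(P_n)$. With probability tending to 1, $f_n$ is defined and is at most 2 at all atoms of $P$. By (1), $f_n\le D_{R_n}$, so $(\nu+f_n)R_n\le aP_n$. Using this on $\Lambda$, and $\nu+f_n\le a$ off $\Lambda$,
$$
aP(\Lambda)=\nu+1=\int(\nu+f_n)\,dR_n\le aP_n(\Lambda)+aR_n(\Lambda^c),
$$
which proves Claim 2.

Along odd $k$, (16) and Claim 1 give $W_k\to0$ in probability. Along even $k$, (16) and both claims give $W_k\ge\sqrt n\,(P-P_n)(\Lambda)-o_p(1)$. The right side has a nondegenerate normal limit, so $W_k$ does not tend to 0 in probability along even $k$. Thus no limit distribution exists. ∎
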